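# How Much Egoism a Team Can Afford: A Sharp Density Law for Individual Deadlines in Free Space under Per-Axis Speed Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which individual deadlines can be promised to an arbitrarily large team of agents with unknown strict-feedback dynamics in obstacle-free $\mathbb R^n$, $n\ge2$. Each agent is confined to a tube of radius $r$ whose center obeys a per-axis speed limit. An agent with social awareness index $\varepsilon$ must reach its target region within $1+\varepsilon$ times its own solo travel time, plus a term independent of distance and team size.

Suppose that the starts are $\Delta$-separated, and likewise the targets. All deadlines can be met if $(r/\Delta)^n\le c\,\varepsilon^{1-1/n}$. If $(r/\Delta)^n\ge C\varepsilon^{1-1/n}$, then some teams cannot meet them, even with central planning. The constants depend only on $n$. Agents with different indices can be served together if their starts are separated by a fixed multiple of $r$ and the corresponding density ratios have a small sum.

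The tubes are generated by a deterministic protocol that uses a common clock and frame, no messages, and one occupancy reading per step at range $O(r)$. A closed-form, model-free controller keeps each agent in its tube.

## 1 Introduction

Robots that share a workspace are seldom equally urgent. Several collision-avoidance methods therefore give each agent a social preference that decides how much it yields [3, 4]. Upadhyay, Das and Jagtap [1] combine such an index with spatiotemporal tubes (STTs) [2]. They obtain a decentralized controller for unknown dynamics that aims at a separate prescribed arrival time for every agent, regardless of team size.

Their work leaves open which deadlines can actually be promised. Its attraction gain diverges at the deadline, its arrival argument takes the avoidance terms to be inactive at that time, and its tubes obey no prescribed speed limit. The authors list feasibility conditions relating deadlines to actuator limits as future work. With limited speed, one also has to ask what an egoistic index guarantees, and how many agents can hold one at once.

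Known results address other measures of progress. Sinhmar, Srivastava and Leonard [5] show that generic admissible conflicts clear in finite time without communication or a clock. Sharma et al. [6] study the order of growth of a team's completion time without communication.

Among centralized planners, Demaine et al. [7] and Yu [8] finish within a constant multiple of the *longest* trip. Guo and Yu [9] bring the asymptotic ratio to at most $1.5$ on random grid instances. Mesh routing with bounded queues can be completed in time equal to the mesh diameter [10]. These bounds do not compare each agent's arrival with its own solo time.

Here the index is read as the relative delay that an agent tolerates. The contributions, all for obstacle-free space, are as follows.

- **A sufficient condition.** Under a per-axis speed limit, every agent gets the delay it asks for if a weighted sum of densities is small and all starts are a fixed multiple of $r$ apart (Theorem 3.5). The additive delay and the target size depend on the agent's index and the associated spacing, but not on distances or team size.
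- **A converse.** If any one term of that sum is large, even a central planner fails on some team (Theorem 3.6). At small density $\phi=(r/\Delta)^n$, the optimal worst-case ratio of individual to solo travel time is therefore $1+\Theta(\phi^{n/(n-1)})$, up to the additive term.
- **Local implementation.** The protocol needs a common clock and frame, but only one bit of short-range sensing per step. It works for unknown strict-feedback dynamics with positive definite input gains (Theorem 4.1).
- **Other speed limits.** For any norm and any $\varepsilon$, the ratio $1+\varepsilon$ is attainable at a spacing independent of team size (Corollary 5.1).

To our knowledge, the density law is new even for centralized planning.

Several tools are borrowed. Sorting on a mesh is due to Batcher [11] and Thompson and Kung [12]. Routing by recursive splitting appears in [8]. Spreading traffic at random goes back to Valiant and Brebner [13], and replacing the randomness by sorting and dealing follows Kaufmann, Sibeyn and Suel [14]. Space is shared by the construction behind Kraft's inequality [15], and the tracking law is of funnel type [16, 17].

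The main new ingredients are a tight congestion estimate for *time-optimal* paths (Lemma 3.3) and a way to follow those paths with only a small relative loss of time (Proposition 3.4).

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Distances are in the maximum norm unless stated otherwise. The closed Euclidean ball is $\mathcal B(c,r)$, and $[a;b]$ is an integer interval. Constants in $O(\cdot)$ depend only on $n$, except in Section 5.3.

### 2.2 System Definition

The team is a finite set $\mathcal A$. As in [1], each agent has dynamics

$$
\dot x_z=f_z(\bar x_z)+g_z(\bar x_z)x_{z+1}+w_z,\quad z\in[1;N],\qquad x_{N+1}=u,\qquad y=x_1, \tag{1}
$$

where $x_z\in\mathbb R^n$ and $\bar x_z=(x_1,\dots,x_z)$. The dynamics may differ between agents. A superscript $(k)$ is added when needed.

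**Assumption 1.** The functions $f_z,g_z$ are unknown and locally Lipschitz. The disturbances $w_z$ are unknown, measurable and bounded.

**Assumption 2.** There is an unknown $\underline g>0$ such that $e^\top g_z(\bar x_z)e\ge\underline g\|e\|^2$ for all $e$, $\bar x_z$ and $z$.

### 2.3 Socially Aware Multi-Agent System

Agent $k$ has a start $s^{(k)}=y^{(k)}(0)$, a target point $\eta^{(k)}$ and a social awareness index $s_a^{(k)}\in(0,1)$. Small indices are egoistic. The agent has *level* $j\ge1$ if $2^{-j}\le s_a^{(k)}<2^{1-j}$.

Fix a set $J$ of levels, possibly infinite, and spacings $\Delta_j>0$ for $j\in J$.

**Assumption 3.** Every agent has a level in $J$. Any two agents of level $j$ have starts at least $\Delta_j$ apart and target points at least $\Delta_j$ apart.

For tube radius $r$, define the *social load*

$$
\mathcal S=\sum_{j\in J}2^{j(1-1/n)}\left(\frac r{\Delta_j}\right)^n. \tag{2}
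$$

### 2.4 Problem Formulation

Let $V$ be the speed limit and put $d^{(k)}=|\eta^{(k)}-s^{(k)}|$. The *solo time* of agent $k$ is $d^{(k)}/V$. If its level is $j$, its target set is

$$\mathbf T^{(k)}=\{x:|x-\eta^{(k)}|\le\Delta_j/4\}.$$

**Definition 2.1 (Speed-limited STTs).** Tubes $\Gamma^{(k)}(t)=\mathcal B(c^{(k)}(t),r)$ *meet the deadlines* $t_c^{(k)}$ if, for all $k\ne l$:

1. $c^{(k)}$ is Lipschitz, $c^{(k)}(0)=s^{(k)}$, and $|\dot c^{(k)}|\le V$ almost everywhere;
2. $\Gamma^{(k)}(t)\cap\Gamma^{(l)}(t)=\emptyset$ for all $t\ge0$;
3. $\Gamma^{(k)}(t)\subset\mathbf T^{(k)}$ for all $t\ge t_c^{(k)}$.

Outputs that remain in such tubes satisfy the temporal reach-avoid-stay (TRAS) task of [1] with an empty unsafe set.

**Definition 2.2 (Local protocol).** A local protocol is a deterministic rule by which each agent generates its own center. The agent knows its own start, target and index, the design constants, and a common clock and frame. Once per fixed time step it may query one point within distance $O(r)$ of its center. It learns whether some output lies within Euclidean distance $r$ of that point.

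Agents know neither the team size nor the other tasks. They send no messages, although the protocol below conveys bits through small observable motions.

**Problem 2.3.** For which spacings can every team satisfying Assumption 3 meet deadlines of the form $t_c^{(k)}=\big((1+s_a^{(k)})d^{(k)}+A_j\big)/V$, where $A_j$ does not depend on the team? When does a local protocol suffice?

## 3 Designing Spatiotemporal Tubes

We first reduce tube design to a discrete problem without losing speed. We then solve that problem for one level, combine the levels, and prove the converse.

### 3.1 Preliminaries of STT Design

Let $\mathcal D$ be a finite set of *decks*. Deck $\delta$ has a velocity $v_\delta\in\mathbb Z^n$, and is a *rest deck* if $v_\delta=0$. Points of $\mathbb Z^n$ are *sites*, and pairs $(x,\delta)$ are *places*. In each unit step an agent does one of two things:

- It *rides* from $(x,\delta)$ to $(x+v_\delta,\delta)$. Riding a rest deck means waiting.
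- It *transfers* from $(x,\delta)$ to $(x,\delta')$, where $\delta'\ne\delta$.

A schedule is *legal* if no two agents occupy the same place at an integer time. Agents riding one deck move by the same vector, so their places remain distinct.

**Lemma 3.1.** In any neighborhood of the origin one can choose offsets $a_\delta,a_{\delta\delta'}\in\mathbb R^n$ with the following property. Represent $(x,\delta)$ by the point $x+a_\delta$, a ride by uniform motion, and a transfer by two uniform half-steps through $x+a_{\delta\delta'}$. Then there is $\chi\in(0,1]$ such that distinct places are at least $\chi$ apart, and so are distinct agents at all times in every legal schedule.

*Proof.* Choose the offsets independently and uniformly in a small ball. Almost surely, distinct places have distinct points. Consider two simultaneous moves with distinct initial places and distinct final places.

If both ride the same deck, or both transfer from the same $\delta$ to the same $\delta'$, their difference is a constant nonzero integer vector.

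If they ride different decks, their difference is $z+a_\delta-a_{\delta'}+t(v_\delta-v_{\delta'})$ with $z\in\mathbb Z^n$. It can vanish only if $a_\delta-a_{\delta'}$ lies in a fixed countable union of lines. This has probability zero because $n\ge2$.

Otherwise, one move is a transfer from $\delta$ to $\delta'$ and the other is not. Their difference runs along two segments, from $A_0\ne0$ to a point $B$ and then to $A_1\ne0$. Condition on all offsets except $a_{\delta\delta'}$. Then $A_0,A_1$ are fixed and $B$ has a density. A segment contains the origin only if $B\in\mathbb RA_0\cup\mathbb RA_1$, which again has probability zero.

Up to translation, only finitely many pairs of places or moves come within distance one. Compactness gives $\chi$. ∎

An agent can thus be treated as able to test whether another place at its own site is occupied. The proof of Theorem 3.5 implements this test.

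### 3.2 Local Rearrangement

Let $m$ be a power of two. The *$m$-block* with index $X\in\mathbb Z^n$ is $mX+[0;m-1]^n$.

Number its sites in *Z-order*: binary digit $i\ge0$ of the number is digit $\lfloor i/n\rfloor$ of local coordinate $1+(i\bmod n)$. The first $(m/2)^n$ sites form a sub-block. Reflecting coordinates gives mirrored orders that start in any chosen sub-block. Reflecting all coordinates reverses the order.

We use Batcher's bitonic network [11], which sorts every input on $2^h$ numbered wires. Its stages are $(p,i)$, for $p=1,\dots,h$ and $i=p-1,\dots,0$. Stage $(p,i)$ compares the pairs of wires that differ only in digit $i$. It sends the smaller key to the wire whose digit $i$ equals its digit $p$, where digit $h$ is zero.

**Lemma 3.2.** The following routines can be run legally in all $m$-blocks at once. Each starts and ends on rest decks, uses $O(1)$ private decks, and has a duration known in advance. Agents test only places at their own site, at most one per step.

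- **Sort.** The agents start on one deck and hold $B$-bit keys. After $O(m+B\log^2m)$ steps, the agents of each block occupy its first sites in nondecreasing order of key. Any mirrored Z-order may be used.
- **Route.** The agents start on one deck and have distinct destinations in their own blocks. They reach them in $O(m)$ steps.
- **Merge.** The agents start on at most $3^n$ decks, with at most $m^n$ agents per block in total. After $O(m)$ steps they are on one deck, each in its original block.

*Proof.* **Sort.** Regard sites as wires and vacancies as keys $+\infty$. In stage $(p,i)$, compared sites differ by $De$, where $D=2^{\lfloor i/n\rfloor}$ and $e$ is a coordinate vector.

An agent at the upper site transfers to a deck of velocity $-e$, rides $D$ steps, and transfers to a guest rest deck. It now shares a site with its partner, if there is one. Each tests for the other's presence.

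They then exchange key bits. For a bit equal to one, an agent transfers to a signal rest deck and back. For a zero, it waits. Hosts and guests have separate signal decks, and each tests the other's.

Both now know the outcome of the comparison, with ties leaving the wires unchanged. An agent assigned to the lower site occupies the original deck there. An agent assigned to the upper site rides there on a deck of velocity $e$ and returns to the original deck.

The stage is legal and lasts $2D+O(B+1)$ steps. There are $O(\log^2m)$ stages, and

$$\sum_{p\le n\log_2m}\ \sum_{i<p}2^{\lfloor i/n\rfloor}=O(m).$$

**Route.** For $m'=m,m/2,\dots,2$, suppose that every agent is in the $m'$-block containing its destination. It transfers to one of $2^n$ copies of the Sort decks, according to the sub-block containing that destination. Each copy sorts with empty keys, in an order that starts in its sub-block.

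At most $(m'/2)^n$ agents want a given sub-block, so they all end inside it. The copies occupy different sub-blocks, so the agents can return to one deck. The durations sum to $O(m)$.

**Merge.** Using empty keys, sort one deck in Z-order and a second in reverse order. The occupied sites are disjoint, so the agents of the second deck can transfer to the first. Repeat for the remaining decks. ∎

### 3.3 Spreading Time-Optimal Paths

Route costs a large constant times the block size, so it can be used only over a small fraction of a trip. The rest must be covered at full speed. We now bound the congestion this causes.

A *trip* is a pair $X,G\in\mathbb Z^n$ with

$$T:=G_1-X_1=|G-X|\le2\Lambda,$$

where $\Lambda\ge4$ is an integer. For $i\in[2;n]$ and $t\in[0;T]$, put

$$
L_i(t)=\max(X_i-t,\ G_i-T+t),\qquad H_i(t)=\min(X_i+t,\ G_i+T-t).
$$

These are the extreme values of coordinate $i$ on time-optimal paths. Their difference is

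$$
W_i(t)=\min\big(2t,\ 2(T-t),\ T-|G_i-X_i|\big)\in[0;2\Lambda]. \tag{3}
$$

For $\theta=(\theta_2,\dots,\theta_n)$ in $\mathcal Q=[0;2\Lambda-1]^{n-1}$, define

$$
Y_1(t)=X_1+t,\qquad Y_i(t)=\Big\lfloor L_i(t)+\frac{\theta_i}{2\Lambda}W_i(t)\Big\rfloor. \tag{4}
$$

The expression inside the floor is a fixed convex combination of the $1$-Lipschitz functions $L_i,H_i$. Hence $Y(0)=X$, $Y(T)=G$ and $|Y(t+1)-Y(t)|\le1$.

**Lemma 3.3.** Consider a family of trips, with repetitions allowed, in which every point is the origin of at most $\mu$ trips and the end of at most $\mu$ trips. Let $\theta$ be uniform on $\mathcal Q$. For every integer $t\ge0$ and every $Z\in\mathbb Z^n$,

$$
\sum_{\text{trips with }T\ge t}\Pr[Y(t)=Z]=O\big(\mu\Lambda^{1-1/n}\big).
$$

*Proof.* If $W_i\ge1$, at most $\lceil2\Lambda/W_i\rceil\le4\Lambda/W_i$ values of $\theta_i$ give $Y_i(t)=Z_i$. Each trip therefore contributes at most $4^{n-1}$ times the weight

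$$\prod_{i=2}^n\frac1{1+W_i}.$$

For a trip that can be at $Z$ at time $t$, put

$$\tau=T-t,\qquad p_i=t-|Z_i-X_i|\in[0;t],\qquad q_i=\tau-|G_i-Z_i|\in[0;\tau].$$

The triangle inequality gives $T-|G_i-X_i|\ge p_i+q_i$. By (3),

$$W_i\ge\min(p_i,\tau),\qquad W_i\ge\min(q_i,t). \tag{5}$$

We have $X_1=Z_1-t$ and $G_1=Z_1+\tau$. Thus at most $2^{n-1}\mu$ trips share a vector $p$, and at most $2^{n-1}\mu$ share a pair $(\tau,q)$.

Set

$$h=\Lambda^{1/n},\qquad b=h^{n-1},\qquad\lambda=\ln\Lambda,\qquad b'=b/\lambda^{n-1}.$$

Every fixed power of $\lambda$ is $O(h)$. For $a>0$ and $1\le R\le2\Lambda$,

$$\sum_{0\le p\le R}\frac1{1+\min(p,a)}=O(\lambda+R/a). \tag{6}$$

We cover the trips by four cases. In each, we bound the weight by a function of $p$, or of $(\tau,q)$, whose sum is $O(b)$.

**Case 1: $\tau\ge\min(b,t)$.** Since $p_i\le t$, (5) gives $W_i\ge\min(p_i,b)$. By (6), the sum over $p$ is $O((\lambda+h)^{n-1})=O(b)$.

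In the remaining cases, $\tau<b$ and $\tau<t$.

**Case 2: $\tau\le b'$.** Here $W_i\ge q_i$. The sum over $(\tau,q)$ is $O((b'+1)\lambda^{n-1})=O(b)$.

**Case 3: $p_i\ge b$ for every $i$.** Here $W_i\ge\tau$. For each $\tau$ there are $(1+\tau)^{n-1}$ vectors $q$, so the sum over $(\tau,q)$ is at most $b+1$.

**Case 4: $\tau>b'$ and some $p_i<b$.** Now $W_l\ge\min(p_l,b')$ for all $l\ge2$. By (6), coordinate $i$ contributes a factor $O(\lambda+b/b')=O(\lambda^{n-1})$ to the sum over $p$. Each of the other $n-2$ coordinates contributes $O(h\lambda^{n-1})$. Summing over $i$ gives $O(h^{n-2}\lambda^{(n-1)^2})=O(b)$.

Since $b=\Lambda^{1-1/n}$, the lemma follows. ∎

### 3.4 STT Center Dynamics for One Level

**Proposition 3.4.** There are constants $K,C_0\ge1$, a power of two $\Lambda_0\ge C_0$, and a finite set of decks with velocities in $\{-1,0,1\}^n$, all depending only on $n$, with the following property.

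Let $\Lambda\ge\Lambda_0$ be a power of two and put $P=K\Lambda^{(n-1)/n^2}$. Suppose the agents start on a designated rest deck at sites at least $P$ apart, and their target sites are at least $P$ apart. There is a legal protocol, using the tests of Lemma 3.2, under which an agent at distance $d$ from its target site rests there from step

$$(1+C_0/\Lambda)\,d+2\Lambda^5$$

onward.

*Proof.* Each agent chooses the least power of two $m\ge\Lambda^4$ with $d<2\Lambda m$. Then either $m=\Lambda^4$ or $d\ge\Lambda m$.

**Stage 1: launch.** Put $t_0=\Lambda m/2$. Let $v_i$ be the sign of the agent's required displacement in coordinate $i$ if its magnitude is at least $t_0$, and let $v_i=0$ otherwise. The agent transfers at once to a launch deck of velocity $v$ and rides for $t_0$ steps. All users of this deck enter together from distinct sites, so this is legal. The remaining distance $d'$ satisfies

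$$t_0+d'\le\max(d,\Lambda m). \tag{7}$$

Let $X$ and $G$ index the $m$-blocks containing the agent and its target. Then

$$T=|G-X|\le d'/m+1\le2\Lambda.$$

The agent chooses a signed axis along which $G-X$ has component $T$. Agents with the same $m$, the same $v$ and the same signed axis form a *group*. They transfer together to the group's home rest deck.

For now, give each group its own decks. Fix one group and assume by symmetry that its axis is $+e_1$. Its members have all undergone the same translation. Take $\Lambda_0\ge K$, so that $P\le m$. Each $m$-block then contains at most

$$\mu=(2m/P)^n$$

members and at most $\mu$ of their targets.

**Stage 2: sort and deal.** Call a $\Lambda^3$-block a *cell*. Each $m$-block has $M=(m/\Lambda^3)^n$ cells, numbered in the same way in every block. Each cell has $\Lambda^{3n}$ sites. Also fix a numbering of $\mathcal Q$, and write $Q=(2\Lambda)^{n-1}$ for its size.

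Sort each $m$-block by the key $G-X$, which has $O(\log\Lambda)$ bits. An agent then reads its rank $\rho$ from its own site and writes

$$\rho=\xi+M\zeta,\qquad0\le\xi<M,\quad0\le\zeta<\Lambda^{3n}.$$

It uses Route to reach site $\zeta$ of cell $\xi$. It adopts the path (4) whose parameter $\theta$ has number $\zeta\bmod Q$. This stage lasts $O(m)$ steps.

The $\nu_{XG}$ members with a given pair $(X,G)$ have consecutive ranks. The pair $(\xi,\theta)$ corresponds bijectively to $\rho\bmod MQ$. Hence at most $\nu_{XG}/(MQ)+1$ of these members receive any given $(\xi,\theta)$.

Fix $t$, $Z$ and $\xi$. At most $(4\Lambda+1)^{2n}$ pairs $(X,G)$ have a path through $Z$. By Lemma 3.3, the number of members with $T\ge t$, $Y(t)=Z$ and cell number $\xi$ is at most

$$
\frac{O(\mu\Lambda^{1-1/n})}{M}+Q(4\Lambda+1)^{2n}
=O(K^{-n}+\Lambda^{-1})\,\Lambda^{3n}\le\Lambda^{3n}. \tag{8}
$$

The last inequality holds once $K$, and then $\Lambda_0$, are large enough.

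**Stage 3: cruise.** This stage consists of periods $t=0,1,\dots$ of equal length $m+O(\Lambda^3)$. At the start of period $t$, every member with $T\ge t$ is on the home deck, in cell $\xi$ of block $Y(t)$. Members with $T=t$ leave for Stage 4.

Every other member transfers to a deck of velocity $Y(t+1)-Y(t)$, rides for $m$ steps, and transfers to a rest deck reserved for that velocity. It is now in cell $\xi$ of block $Y(t+1)$.

By (8), no cell holds more members than it has sites. Merge, applied to cells, returns them to the home deck in $O(\Lambda^3)$ steps. This restores the invariant.

**Stage 4: land.** Members leaving in period $t$ are in their target blocks. They Route to their target sites and transfer to a parking rest deck common to all groups. Parking is legal because target sites are distinct.

This stage takes fewer than $C_1m$ steps, for an integer $C_1$ depending only on $n$. Periods last at least $m$ steps. It therefore suffices to provide $C_1$ copies of the landing decks, selected by $t\bmod C_1$.

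**Timing.** We have $Tm\le d'+m$ and $T\Lambda^3\le2m$. By (7), the agent is parked by step

$$t_0+T\big(m+O(\Lambda^3)\big)+O(m)\le\max(d,\Lambda m)+C_0m.$$

If $d\ge\Lambda m$, this is at most $(1+C_0/\Lambda)d$. Otherwise $m=\Lambda^4$, and it is at most $2\Lambda^5$ because $\Lambda\ge C_0$.

**Number of decks.** A group uses its own decks only between steps $\Lambda m/2$ and $3\Lambda m$. A group of scale $8m$ does not begin before step $4\Lambda m$. Groups that agree in $v$, in the signed axis and in $\log_2m\bmod3$ can therefore share decks. The total number of decks depends only on $n$. ∎

### 3.5 Theoretical Guarantee of TRAS Satisfaction

**Theorem 3.5.** There are $c_n,C_n>0$, depending only on $n$, such that if $\mathcal S\le c_n$, there is a local protocol with the following property.

Consider any team satisfying Assumption 3 whose starts are pairwise at least $C_nr$ apart. Provided each output lies in its own tube at the query times, the tubes meet the deadlines

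$$
t_c^{(k)}=\frac{(1+s_a^{(k)})\,d^{(k)}+C_n2^{5j}\Delta_j}{V}, \tag{9}
$$

where $j$ is the level of agent $k$. Each center is constant after its deadline.

Section 4 supplies a controller that enforces the proviso.

*Proof.* **Step (i): physical scale.** Take the decks of Proposition 3.4, called *working decks*, and a further rest deck $\bar\delta$ for each working deck $\delta$. Add a waiting rest deck and one more copy of the Route decks. Apply Lemma 3.1 with offsets of norm at most $1/4$.

Use $\ell=4r/\chi$ as the unit of length and $\ell/V$ as the duration of a step. Rides and transfers then respect the speed limit. In a legal schedule, centers remain at least $4r$ apart, so tubes are disjoint.

Distinct places are also at least $4r$ apart. At a step time, a place is therefore occupied exactly when some output lies within Euclidean distance $r$ of its point. Every tested place is within $\ell=O(r)$ of the tester's center. Thus the tests are queries allowed by Definition 2.2.

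**Step (ii): a share of space for each level.** Put $\Lambda_j=2^j\Lambda_0$ and $P_j=K\Lambda_j^{(n-1)/n^2}$. By (2), for small enough $c_n$,

$$\sum_{j\in J}(8P_j\ell/\Delta_j)^n\le1.$$

Let $\sigma_j$ be the largest power of two with $4P_j\sigma_j\ell\le\Delta_j$. Then $\sigma_j\ge2$ and $\sum_j\sigma_j^{-n}\le1$.

Choose pairwise disjoint cosets $\mathbb L_j=\alpha_j+\sigma_j\mathbb Z^n$ greedily, in nondecreasing order of $\sigma_j$. At the turn of $j$, the earlier cosets are unions of residue classes modulo $\sigma_j$. They cover a fraction less than one of these classes, so a free class remains.

**Step (iii): entry.** Take $C_nr\ge3\ell$. In the first step, each agent moves uniformly to the waiting deck at its nearest site. It moves at most $3\ell/4$. The speed limit holds, tubes stay disjoint, and the resulting sites are distinct.

Next come rounds $i=1,2,\dots$, of duration $O(2^i)$. In round $i$, agents with $\sigma_j=2^i$ use the extra Route decks to reach the unique site of $\mathbb L_j$ in their $2^i$-block. They then wait on the initial working deck. Each agent takes as its target site a point of $\mathbb L_j$ nearest to $\eta^{(k)}/\ell$.

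In lattice units, the entry site is within $\sigma_j$ of the start, and the target site is within $\sigma_j/2$ of the target point. Entry sites of level $j$ are therefore at least $(4P_j-2)\sigma_j\ge P_j\sigma_j$ apart, and so are its target sites. Entry sites of different levels lie in disjoint cosets. Thus Route has distinct destinations, as required.

Level $j$ is ready by step $C_2\sigma_j$, for an integer $C_2$ depending only on $n$.

**Step (iv): simultaneous execution.** From step $C_2\sigma_j$, level $j$ runs Proposition 3.4 on $\mathbb L_j$ with parameter $\Lambda_j$. Each step of that protocol is stretched to $\sigma_j$ steps. A ride becomes $\sigma_j$ rides. A transfer from $\delta$ to $\delta'$ becomes a transfer to $\bar\delta$, a wait of $\sigma_j-2$ steps, and a transfer to $\delta'$.

This is legal within a level. During a stretched step, riders of $\delta$ are common translates of distinct places, and agents on $\bar\delta$ came from distinct sites of $\delta$.

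It is also legal across levels. At every step $t$ after entry, a level-$j$ agent on a deck of velocity $v$ occupies a site of

$$\mathbb L_j+tv.$$

This holds because stretched steps begin at multiples of $\sigma_j$. For a fixed deck and time, these sets are disjoint for different levels. The same fact shows that a test made in this phase detects only agents of the tester's level.

**Step (v): arrival.** Measured in units of $\sigma_j\ell$, the agent's trip has length at most $d^{(k)}/(\sigma_j\ell)+3/2$. Also $C_0/\Lambda_j\le2^{-j}\le s_a^{(k)}$. The agent is therefore parked by time

$$\frac{(1+s_a^{(k)})d^{(k)}+\sigma_j\ell\,(C_2+3+2\Lambda_j^5)}V,$$

which is at most (9) for large $C_n$. Every point of its parked tube is within

$$\sigma_j\ell/2+\ell/4+r\le\sigma_j\ell\le\Delta_j/4$$

of $\eta^{(k)}$. ∎

### 3.6 Necessity of the Density Condition

**Theorem 3.6.** There is $C_n'$, depending only on $n$, with the following property. Let $\varepsilon\in(0,1)$ and $\Delta>2r$ satisfy

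$$(r/\Delta)^n\ge C_n'\,\varepsilon^{1-1/n}.$$

For all $A,R\ge0$, there is a finite team with $\Delta$-separated starts and $\Delta$-separated targets for which no tubes satisfy conditions 1 and 2 of Definition 2.1 together with

$$|c^{(k)}(t_c^{(k)})-\eta^{(k)}|\le R,\qquad t_c^{(k)}=\big((1+\varepsilon)d^{(k)}+A\big)/V,\qquad k\in\mathcal A.$$

*Proof.* We send a thin, wide slab of agents to a compact cube. The deadlines force the slab to narrow while preventing it from thickening much.

Scale time so that $V=1$. Taking $C_n'\ge4^{n-1}$ ensures $\varepsilon\le4^{-n}$. For large $L$, put

$$m=\varepsilon L,\qquad a=\varepsilon^{1/n}L.$$

Then $m\le a\le L/4$ and $a^n=mL^{n-1}$. As starts, take all points of $\Delta\mathbb Z^n$ in

$$[-L-m,-L]\times[-L/2,L/2]^{n-1}.$$

Their number is $(1+o(1))a^n/\Delta^n$ as $L\to\infty$. We can therefore give them distinct targets in $\Delta\mathbb Z^n\cap[-a,a]^n$. Take $L$ so large that there are at least $mL^{n-1}/(2\Delta^n)$ agents and $m\ge\max(A+R,2r)$.

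Suppose the tubes exist. Consider any agent, with start $s$ and target $\eta$. Since $L-a\ge L/2+a$, its distance is

$$d=\eta_1-s_1\in[L-a,\ L+m+a],$$

and in particular $d\le2L$. At the common time $t^*=L-a\le t_c$, the speed limit gives

$$s_1+t^*\ \ge\ c_1(t^*)\ \ge\ \eta_1-R-(t_c-t^*)\ \ge\ s_1+t^*-3m.$$

Thus $c_1(t^*)\in[-a-4m,-a]$. Moreover $t_c-t^*\le2a+3m+A$, so for $i\ge2$,

$$|c_i(t^*)|\le a+R+(t_c-t^*)\le7a.$$

At time $t^*$, all the disjoint balls lie in one box of volume at most $5m(15a)^{n-1}$. With $\omega_n$ the volume of the unit ball,

$$\frac{mL^{n-1}}{2\Delta^n}\,\omega_nr^n\le5m(15a)^{n-1}.$$

Hence $(r/\Delta)^n\le10\cdot15^{n-1}\omega_n^{-1}\varepsilon^{1-1/n}$, a contradiction for large $C_n'$. ∎

## 4 Controller Synthesis

The centers are piecewise affine, which suffices for a standard funnel design [16, 17]. We include the argument because the tubes depend on measured outputs. The agent superscript is omitted.

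Choose gains $\kappa_z>0$ and a width $\gamma_1\in(0,r]$. Starting from $\psi_1=c(t)$, define

$$
e_z=\frac{x_z-\psi_z}{\gamma_z},\qquad\psi_{z+1}=-\frac{\kappa_ze_z}{1-\|e_z\|^2}\quad(z\in[1;N]),\qquad u=\psi_{N+1}. \tag{10}
$$

For $z\ge2$, choose the constants $\gamma_z>\|x_z(0)-\psi_z(0)\|$ successively. Taking $\gamma_1<r$ leaves room in the tube for a body of radius $r-\gamma_1$.

**Theorem 4.1.** Suppose Assumptions 1–3 hold, $\mathcal S\le c_n$, and the starts are pairwise at least $C_nr$ apart. Under the protocol of Theorem 3.5 and the law (10), every agent satisfies $\|y(t)-c(t)\|<\gamma_1$ for all $t\ge0$, with bounded input. The team completes the TRAS task with deadlines (9).

Suppose in addition that an agent's $f_z,g_z$ are bounded uniformly in $x_1$ on bounded sets of their other arguments. Then its input bound is independent of its start, its target and the rest of the team.

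*Proof.* First fix any bounded center with $c(0)=y(0)$ and $|\dot c|\le V$. The closed loop has a maximal Carathéodory solution in the open set where all $\|e_z\|<1$.

Suppose that $x_1,\dots,x_{z-1}$, $\psi_z$ and $\dot\psi_z$ are bounded on its interval of existence. This holds for $z=1$. Then $x_z=\psi_z+\gamma_ze_z$ is bounded. Substitute $x_{z+1}=\psi_{z+1}+\gamma_{z+1}e_{z+1}$ in (1), omitting the last term if $z=N$. This gives

$$\gamma_z\dot e_z=g_z\psi_{z+1}+\Phi_z,\qquad\|\Phi_z\|\le F_z,$$

for a constant $F_z$. By Assumption 2, almost everywhere,

$$\frac{\gamma_z}2\frac d{dt}\|e_z\|^2\le F_z-\kappa_z\underline g\,\frac{\|e_z\|^2}{1-\|e_z\|^2}.$$

Consequently,

$$\|e_z(t)\|^2\le\max\Big(\|e_z(0)\|^2,\ \frac{F_z}{F_z+\kappa_z\underline g}\Big)<1.$$

It follows that $\psi_{z+1}$, $\dot e_z$ and $\dot\psi_{z+1}$ are bounded, which completes the induction. The state stays bounded and away from the boundary of the open set. The solution is therefore global, and $u$ is bounded.

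Now apply this one time step at a time, extending each center as a constant beyond the current step. If all outputs are in their tubes at a step time, the queries are answered correctly and determine the centers over the next step. The argument above keeps the outputs in those tubes. Thus the proviso of Theorem 3.5 always holds.

Each resulting center is eventually constant, hence bounded, so the input bound holds for all time. Under the additional hypothesis, the estimates use no bound on $x_1$ and depend on the center only through $V$. ∎

## 5 Case Studies

The following cases are analytical consequences of the theorems.

### 5.1 Teams with a Common Index

Let the density $\phi=(r/\Delta)^n$ be small. Consider the infimum of those $\varepsilon$ for which every team with spacing $\Delta$ can meet deadlines $((1+\varepsilon)d^{(k)}+A)/V$, for some team-independent $A$. Theorems 3.5 and 3.6 show that it is

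$$\Theta\big(\phi^{n/(n-1)}\big).$$

The optimal relative delay is thus $\Theta(\phi^2)$ in the plane and $\Theta(\phi^{3/2})$ in three dimensions. Central planning can improve it by at most a constant factor.

### 5.2 Teams with Mixed Indices

Allow all levels, with $\Delta_j=Cr\,2^{\beta j}$, where $\beta\ge0$ and $C\ge C_n$. Keep all starts at least $C_nr$ apart. Egoistic agents must then be sparse among their own level, but may start inside a much denser altruistic crowd.

If $\beta>(n-1)/n^2$, the series (2) converges, and for large $C$ a single protocol serves all levels. If $\beta<(n-1)/n^2$, its terms are unbounded, and Theorem 3.6 shows that some level cannot be served, whatever $C$ is. The critical spacing exponent is therefore $1/4$ in the plane and $2/9$ in three dimensions.

### 5.3 Other Speed Limits

**Corollary 5.1.** For every norm $\|\cdot\|_*$ and every $\varepsilon\in(0,1)$, there are a constant $C$ and a local protocol, with range depending on both, with the following property. Suppose the starts are pairwise at least $Cr$ apart, and likewise the targets, and outputs stay in their tubes. Then the tubes are disjoint and $\|\dot c^{(k)}\|_*\le V$. Each tube stays within $Cr/4$ of its target point from time

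$$\big((1+\varepsilon)\|\eta^{(k)}-s^{(k)}\|_*+Cr\big)/V$$

onward.

*Proof.* Let $\mathcal K$ be the unit ball of the norm. Every interior point $x$ of $\mathcal K$ lies in the interior of a set $E[-1,1]^n\subset\mathcal K$ with $E$ an invertible rational matrix. To see this, slightly lengthen and thicken the segment $[-x,x]$, then perturb.

By compactness, finitely many such sets, with matrices $E_i$, cover $\mathcal K/(1+\varepsilon/3)$. An agent with displacement $z$ can therefore choose $i$ with

$$|E_i^{-1}z|\le(1+\varepsilon/3)\|z\|_*.$$

Let $q$ be a common denominator of all the matrices. Agents choosing $i$ run Proposition 3.4 on the lattice $qE_i\mathbb Z^n$, with $\Lambda\ge3C_0/\varepsilon$. They use a private copy of its decks, with each velocity $v$ replaced by $qE_iv$.

Apply Lemma 3.1 to all these decks, with offsets in $\mathcal K/4$. Use the length unit $\ell=4r/\chi$ and the step duration $q\ell/V$. Every move then respects the speed limit.

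Each start and target is within $O(r)$ of a site of the chosen lattice. During a fixed initial interval of length $O(r/V)$, all agents move straight to their initial places. For large $C$, this motion is collision-free and the spacing hypothesis of Proposition 3.4 holds.

The arrival time is at most $\big((1+\varepsilon/3)^2\|z\|_*+O(r)\big)/V$, and the final tube is within $O(r)$ of the target. Enlarging $C$ completes the proof. ∎

The proof of Theorem 4.1 applies to these tubes as well.

### 5.4 Comparative Study

| Method | Coordination | Time guarantee |
|---|---|---|
| Socially aware STT [1] | Local | Prescribed times, with no speed limit |
| Decision dynamics [5] | Local, no clock | Finite time for generic admissible conflicts |
| Bounded stretch [7, 8] | Central | Constant times the longest trip |
| Rubik tables [9] | Central | Asymptotic makespan ratio at most $1.5$ on random instances |
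| This paper | Local, common clock | $(1+s_a^{(k)})$ times each agent's solo time, plus a team-independent term |

The settings differ. The planners [7–9] allow much higher densities, and [1] also considers moving obstacles.

## 6 Conclusion

In free space with a per-axis speed limit, a relative delay $\varepsilon$ can be promised to every agent of an arbitrarily large team up to a density of order $\varepsilon^{1-1/n}$, and no further. One-bit local sensing attains this order, and several social levels can share the space under an additive load condition.

The result has limitations. The constants and the additive term in (9) are large, so the protocol establishes feasibility and is not a tuned design. It needs a common clock and frame, and it does not handle obstacles. The speed limit concerns tube centers: inputs are bounded, but not by a prescribed saturation level.

Two quantitative questions remain open. With many levels, the sufficient condition bounds the sum in (2), while the converse bounds only its largest term. The sharp exponent for a Euclidean speed limit is also not determined here.
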